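# Warm-Start Hyperparameter Tuning: Exact Test Loss and a Sharp Validation-Size Threshold

Claude

*Autonomous unpublished manuscript*

| Validation size $m$ | Cold-start ITD | Warm-start |
|---|---|---|
| $m>d_{\rm eff}$ | $m/(m-d)$ | $m/(m-d_{\rm eff})$ |
| $d<m<d_{\rm eff}$ | $m/(m-d)$ | diverges at every step size |
| $d^2/d_{\rm eff}<m<d$ | $d/(d-m)$ | diverges |
| $m<d^2/d_{\rm eff}$ | $d/(d-m)$ | $d^2/(d^2-m\,d_{\rm eff})$ |

Table 1. Long-run test loss with $d$ hyperparameters, divided by its value with unlimited validation data. The conditions are in Theorems 3.5–3.7.

| | ITD | AID with $D$ Neumann terms |
|---|---|---|
| Cold-start | $V=V_K,\ U=V_K$ | $V=V_K,\ U=V_D$ |
| Warm-start | $V=V_\infty,\ U=V_K$ | $V=V_\infty,\ U=V_D$ |

Table 2. The model's long-run response $V$ to the hyperparameters, and the response $U$ used in the hypergradient. Here $V_k$ is the response after $k$ inner steps. The principal angles between $U$ and $V$ give $d_{\rm eff}=\sum_i\sec^2\theta_i\ge d$.

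## 1. Outlines

- Section 2 describes the findings, and Section 3 states them formally.
- Section 4 contains the proofs.
  - Three lemmas on Gaussian matrices are in 4.1.
  - The algorithm is reduced to these matrices in 4.2.
  - The exact test and validation losses are computed in 4.3.
  - Divergence below the threshold is proved in 4.4.
  - Sharpness and the exact growth rate are proved in 4.5.
  - The role of $K$ and non-quadratic inner problems are treated in 4.6.
- Section 5 discusses the assumptions, and Section 6 discusses earlier work.

## 2. Main results

Our starting point is a manuscript that appears to supplement Zhou et al. (2026a), called the *source* below. It compares the two strategies of Algorithm 1 through upper bounds on uniform stability. These grow like $(1+\alpha_x\widetilde L)^T$ for cold-start and like $((1+\alpha_yL)^K+\alpha_x\widetilde L)^T$ for warm-start, where $L$ and $\widetilde L$ are smoothness constants.

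Two upper bounds cannot tell whether warm-start is worse on a given problem, or by how much. We answer both questions for quadratic inner problems and Gaussian regression data, with $d$ proportional to $m$.

> **Algorithm 1.** For $t=0,1,\dots,T$:
> 1. Start the inner solver at $\hat y_{t-1}$ (warm-start, with $\hat y_{-1}=y_0$) or at $y_0$ (cold-start).
> 2. Obtain $\hat y_t$ by $K$ gradient steps of size $\alpha_y$ on $g(x_t,\cdot)$.
> 3. Estimate the hypergradient $\widehat\nabla_t$ by differentiating these steps (ITD), or by implicit differentiation with $D$ Neumann terms (AID).
> 4. Set $x_{t+1}=x_t-\alpha_xP\widehat\nabla_t$. The source uses the preconditioner $P=I$.

**Warm-start pays for $d_{\rm eff}$ hyperparameters instead of $d$.** For $m>d_{\rm eff}$, a finite validation set multiplies its test loss by $m/(m-d_{\rm eff})$. The factor for cold-start ITD is $m/(m-d)$. This comparison holds instance by instance.

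**Below $d_{\rm eff}$ samples, warm-start diverges.** If $d<m<d_{\rm eff}$, its test loss grows exponentially, however small the outer step is. No fixed, well-conditioned preconditioner prevents this. The threshold is sharp, and we compute the growth rate. For normalized outer steps, the double-descent peak of cold-start at $m=d$ becomes a whole interval of divergence.

**Short inner loops cost validation data.** For inner condition number $\kappa$, the threshold can exceed $d\kappa/(4K)$. With $\kappa=100$ and $K=1$, there is a well-specified problem on which warm-start diverges throughout $d<m<25.5\,d$. At $m=30d$, its test loss is $6.67$ times the noise level, against $1.03$ for cold-start.

The cause is the mismatch in Table 2. Under warm-start, the model accumulates the effect of $x$ over all past iterations, while the hypergradient accounts for only $K$ or $D$ steps.

## 3. The Theoretical Results

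Throughout, $x\in\mathbb R^d$ and $y\in\mathbb R^p$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. "With high probability" means with probability tending to one.

**Assumption 3.1.** The inner objective is
$$g(x,y)=\tfrac12y^\top Hy-y^\top(b^{tr}+Bx),\qquad \mu I\preceq H\preceq LI.$$
The validation features are the independent $N(0,\Sigma)$ rows of $X\in\mathbb R^{m\times p}$. The labels are $b=Xy^\natural+\sigma\epsilon$, with $\sigma>0$ and $\epsilon\sim N(0,I)$ independent of $X$. The outer objective and the test loss are
$$\hat{\mathcal L}(y)=\frac{\|Xy-b\|^2}{2m},\qquad \mathcal L(y)=\frac{\|\Sigma^{1/2}(y-y^\natural)\|^2+\sigma^2}{2}.$$

This includes ridge regression whose training labels, or whose regularization center, depend linearly on $x$.

Put $R=I-\alpha_yH$, $V_k=(I-R^k)H^{-1}B$ and $V_\infty=H^{-1}B$. With $U$ as in Table 2, Algorithm 1 reads
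$$\hat y_t-y^\circ=\Gamma(\hat y_{t-1}-y^\circ)+V_Kx_t,\qquad x_{t+1}=x_t-\alpha_xPU^\top\nabla\hat{\mathcal L}(\hat y_t).\tag{1}$$
For warm-start, $\Gamma=R^K$ and $y^\circ=H^{-1}b^{tr}$. For cold-start, $\Gamma=0$ and $y^\circ=R^Ky_0+(I-R^K)H^{-1}b^{tr}$. In both cases $V=(I-\Gamma)^{-1}V_K$.

**Definition 3.2.** Let $J=U^\top\Sigma V$. The *effective number of hyperparameters* is
$$d_{\rm eff}=\|\Sigma^{1/2}VJ^{-1}U^\top\Sigma^{1/2}\|_F^2=\sum_{i=1}^d\sec^2\theta_i,$$
where the $\theta_i$ are the principal angles between the ranges of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$. For cold-start ITD, $d_{\rm eff}=d$.

**Assumption 3.3.** We consider a sequence of problems with
$$m\to\infty,\qquad d/m\to\gamma\in(0,\infty),\qquad d_{\rm eff}/m\to\delta.$$
For some constant $C_0$:

a) the singular values of $H,\Sigma,B,J,P$ lie in $[1/C_0,C_0]$;

b) $\alpha_y\in[1/C_0,1/L]$ and $\alpha_x\in(0,C_0]$.

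These quantities and the initial points do not depend on the validation data. There is no restriction on $p\ge d$, $K\ge1$ or $1\le D\le\infty$.

Let $\bar y=y^\circ+V\bar x$ be the population equilibrium, defined by $U^\top\nabla\mathcal L(\bar y)=0$.

The vectors $x_t-x_0$ stay in the range of $PU^\top X^\top$. An *equilibrium* is a point $y_{\rm eq}=y^\circ+Vx$ with $x-x_0$ in that range and $U^\top\nabla\hat{\mathcal L}(y_{\rm eq})=0$. Restricted to that range, (1) is an affine recursion for $(x_t-x_0,\hat y_{t-1})$. Let $\varrho$ be the spectral radius of its linear part.

**Lemma 3.4.** *Under Assumptions 3.1 and 3.3, the following hold almost surely for each $m$.*

a) *If $\varrho<1$, then $\hat y_T$ converges geometrically to an equilibrium.*

b) *If $\varrho>1$, then*
$$\limsup_{T\to\infty}\mathcal L(\hat y_T)^{1/(2T)}=\limsup_{T\to\infty}\hat{\mathcal L}(\hat y_T)^{1/(2T)}=\varrho.$$

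c) *Cold-start ITD has $\varrho<1$ whenever $P\succ0$ and $\alpha_x<2m/\|XV_KP^{1/2}\|^2$.*

The next three theorems hold under Assumptions 3.1 and 3.3, for each entry of Table 2.

**Theorem 3.5** (Exact losses). *Let $\gamma\ne1$ and $\bar\gamma=\max\{1,\gamma^2\}$. If $\gamma>1$, assume also that $P=J^{-1}$ and $x_0=\bar x$. For large $m$ there is almost surely exactly one equilibrium, and in probability*
$$\frac{\mathcal L(y_{\rm eq})}{\mathcal L(\bar y)}\to\begin{cases}\bar\gamma/(\bar\gamma-\delta),&\delta<\bar\gamma,\\ \infty,&\delta\ge\bar\gamma.\end{cases}$$
*In the first case, $\hat{\mathcal L}(y_{\rm eq})/\mathcal L(y_{\rm eq})\to(1-\gamma)_+^2$.*

For $\delta<1$, the generalization gap is therefore asymptotic to $\frac{\gamma(2-\gamma)}{1-\delta}\mathcal L(\bar y)$.

**Theorem 3.6** (Divergence at every step size). *Let $\gamma<1<\delta$. There is $c=c(C_0,\gamma,\delta)>0$ such that, for any admissible $\alpha_x$ and $P$, with high probability*
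$$\varrho\ge1+c\,\alpha_x.$$
*The step size may tend to zero with $m$ at any rate.*

**Theorem 3.7** (Sharpness and growth rate). *Define*
$$\lambda_*=\big(\sqrt\delta-1\big)\Big(1-\frac{\gamma}{\sqrt\delta}\Big).$$
*For each $\varepsilon>0$ there is $\alpha_0>0$ with the following property. If $\alpha_x\le\alpha_0$ and $\|PJ-I\|\le\alpha_0$, then with high probability $\varrho\le1+\alpha_x(\lambda_*+\varepsilon)$. If $\delta>\gamma$, then also $\varrho\ge1+\alpha_x(\lambda_*-\varepsilon)$ with high probability.*

Since $\delta\ge\gamma$, the sign of $\lambda_*$ is that of $\delta-\bar\gamma$. This gives the interval $d^2/d_{\rm eff}<m<d_{\rm eff}$ in Table 1.

The choice $P=J^{-1}$ is admissible on every instance. When $J$ is close to a positive multiple of $I$, that multiple can be absorbed in $\alpha_x$, and Theorem 3.7 covers $P=I$. This happens for the examples in the next two corollaries.

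**Corollary 3.8** (Inner steps against samples). *Consider warm-start ITD with $\alpha_y=1/L$ and $\Sigma H=H\Sigma$. Put $\kappa=L/\mu$ and $\kappa_K=1/(1-(1-1/\kappa)^K)$, so that $\kappa/K\le\kappa_K\le1+\kappa/K$. Then*
$$d_{\rm eff}\le d\,\frac{(1+\kappa_K)^2}{4\kappa_K}.$$
*Equality holds on an instance where $J=2I$ and both strategies have $\bar y=y^\natural$.*

**Corollary 3.9** (Typical instances). *Consider warm-start ITD. Let $B$ have independent $N(0,1/p)$ entries, with $d/p\to0$, and let $H,\Sigma,\alpha_y$ and $d/m$ be as in Assumption 3.3. For the eigenpairs $(h_i,o_i)$ of $H$, put*
$$\pi_i=\frac{o_i^\top\Sigma o_i}{h_i^2},\qquad f_i=1-(1-\alpha_yh_i)^K,\qquad \chi_K=\frac{(\sum_i\pi_i)(\sum_i\pi_if_i^2)}{(\sum_i\pi_if_i)^2}.$$
*Almost surely $d_{\rm eff}/d=\chi_K+o(1)$, and $\|J-jI\|\to0$ for scalars $j$ bounded away from $0$ and $\infty$. The factor $\chi_K$ is nonincreasing in $K$, and exceeds one unless $H$ is a multiple of $I$.*

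**Corollary 3.10** (Non-quadratic inner problems). *Let $g$ be $C^3$ and strongly convex in $y$. Let $y^\natural$ minimize $g(x^\natural,\cdot)$, and let $b=Xy^\natural$. Suppose Assumption 3.3 holds with $\gamma<1$, where $H=\nabla^2_{22}g$ and $B=-\nabla^2_{21}g$ at $(x^\natural,y^\natural)$. This global optimum is a fixed point of warm-start. With high probability it is unstable if $\delta>1$. With high probability it is locally attracting if $\delta<1$ and $\alpha_x,\|PJ-I\|$ are small enough.*

## 4. Proofs of Main Theoretical Results

Constants $c,C$ may change from line to line. They never depend on $m$ or $\alpha_x$.

### 4.1. Useful Lemmas

In this subsection, $G\in\mathbb R^{r\times n}$ has independent standard Gaussian entries, and $N$ is a deterministic $n\times r$ matrix.

**Lemma 4.1.** *For complex $N$, define $\Psi(N)=\frac12\sup_{u\ge0}[\log\det(I+uN^*N)-u]\ge0$.*

a) *If $\|N\|_F<1$, then $\mathbb E|\det(I+GN)|^2\le(1-\|N\|_F^2)^{-1}$.*

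b) *If $\|N\|_F^2\ge1+\varepsilon$ and $\|N\|^2\le C_1/r$, then $\Psi(N)\ge c(\varepsilon,C_1)\,r$.*

c) *For every $N$, $\mathbb E\big(\Psi(N)-\log|\det(I+GN)|\big)_+\le Cr^{3/4}$, with $C$ absolute.*

*Proof.* a) Expand the determinant in principal minors and apply Cauchy–Binet. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. With $e_k$ the $k$th elementary symmetric function of the eigenvalues,
$$\mathbb E|\det(I+GN)|^2=\sum_kk!\,e_k(N^*N)\le\sum_k\|N\|_F^{2k}.$$

b) Use $\log\det(I+uN^*N)\ge u\|N\|_F^2/(1+u\|N\|^2)$ with $u=\varepsilon r/(2C_1)$.

c) The real and imaginary parts of the columns of $N$ span at most $2r$ dimensions. By rotation invariance and padding $N$ with zeros, we may take $G$ and $N$ square of size $\nu=2r$. By Fatou's lemma and lower semicontinuity of $\Psi$, we may take $N$ invertible. Put
$$M_t=N^{-1}+\sqrt t\,G,\qquad\Phi_\eta(M)=\tfrac12\log\det(MM^*+\eta^2I).$$
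Then $\log|\det(I+GN)|=\Phi_0(M_1)+\log|\det N|$.

*Step 1: the regularized determinant.* Let
$$\mathcal R=\begin{pmatrix}-i\eta I&M\\M^*&-i\eta I\end{pmatrix}^{-1},$$
so that $\Phi_\eta=-\frac12\log|\det\mathcal R|$. With $k'=\nu+k$, the second derivative of $\Phi_\eta$ in $\operatorname{Re}M_{jk}$ is
$$-\tfrac12\operatorname{Re}\big(2\mathcal R_{jj}\mathcal R_{k'k'}+\mathcal R_{jk'}^2+\mathcal R_{k'j}^2\big).$$
Each diagonal block of $\mathcal R$ has trace $i\,\partial_\eta\Phi_\eta$. Each off-diagonal block has norm at most $1/(2\eta)$. Summing over $j,k$ bounds the Laplacian in the real parts:
$$\Delta\Phi_\eta\ge(\partial_\eta\Phi_\eta)^2-\frac{\nu}{4\eta^2}.$$
Along $\eta_t=\eta+(1-t)\sqrt u$, the heat equation gives
$$\frac{d}{dt}\mathbb E\Phi_{\eta_t}(M_t)=\mathbb E\big[\tfrac12\Delta\Phi-\sqrt u\,\partial_\eta\Phi\big]\ge-\frac u2-\frac{\nu}{8\eta^2}.$$
Integrating over $[0,1]$ and optimizing over $u$,
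$$\mathbb E\Phi_\eta(M_1)+\log|\det N|\ge\Psi(N)-\frac{\nu}{8\eta^2}.\tag{2}$$
The function $\Phi_\eta$ is $\sqrt\nu/(2\eta)$-Lipschitz in Frobenius norm. By the Gaussian Poincaré inequality,
$$\operatorname{Var}\Phi_\eta(M_1)\le\nu/(4\eta^2).\tag{3}$$

*Step 2: removing $\eta$.* Let $\Pi$ be a Hermitian projector of rank at least $l$, let $a\in\mathbb C^\nu$, and let $\xi$ be a real standard Gaussian vector. For $s\ge0$,
$$\mathbb Ee^{-s\|\Pi(a+\xi)\|^2}\le\det(I+2s\operatorname{Re}\Pi)^{-1/2}\le(1+2s)^{-l/2}.\tag{4}$$
For the first inequality, write the exponential as a Gaussian Fourier integral, which shows that $a=0$ maximizes the expectation. The second holds because $\operatorname{Re}\Pi$ has eigenvalues in $[0,1]$ and trace at least $l$.

Integrating (4) in $s$ gives $\mathbb E\|\Pi(a+\xi)\|^{-2}\le1/(l-2)$ for $l\ge3$. Taking $s=t^{-2}$ gives $\mathbb P(\|\Pi(a+\xi)\|\le t)\le2t$ for $l\ge1$.

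For a matrix with linearly independent rows,
$$\sum_js_j^{-2}=\sum_j\operatorname{dist}_j^{-2},$$
where $s_j$ are its singular values in decreasing order and $\operatorname{dist}_j$ is the distance from row $j$ to the span of the others (Tao & Vu, 2010). Apply this to the first $\nu-k$ rows of $M_1$, with $k=\lceil\sqrt\nu\rceil$. By interlacing,
$$\mathbb E\sum_{j\le\nu-k}s_j(M_1)^{-2}\le\frac{\nu}{k-1}.$$
Applied to all rows, the identity gives $\mathbb P(s_\nu(M_1)\le t)\le2\nu^{3/2}t$. Hence, for $\eta=\nu^{1/8}$,
$$\mathbb E(\Phi_\eta-\Phi_0)(M_1)=\tfrac12\mathbb E\sum_j\log\Big(1+\frac{\eta^2}{s_j^2}\Big)\le\frac{\eta^2\nu}{k-1}+Ck\log\nu\le C\nu^{3/4}.$$
Since $\Phi_\eta\ge\Phi_0$, combining this with (2) and (3) proves c). □

**Lemma 4.2.** *Fix a bounded open set $\Omega\subset\mathbb C$, a compact set $\mathcal K\subset\Omega$, and $\rho<1$. Consider a sequence of holomorphic maps $N:\Omega\to\mathbb C^{n\times r}$ with $\sup_\Omega\|N\|_F\le\rho$ and $\sup_\Omega\|N\|\to0$. With high probability, $\det(I+GN(\lambda))$ has no zero in $\mathcal K$.*

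*Proof.* Let $p_j(\lambda)=\operatorname{tr}(GN(\lambda))^j$. We first show that
$$\mathbb E|p_j|^2\le(j+1)\rho^{2j}+(2j-1)!!\,\|N\|^2.\tag{5}$$
Expand $p_j\bar p_j$ by Wick's formula. Number the $2j$ factors $G$, and give each $N$ or $\bar N$ the number of the preceding $G$. Let $\varsigma$ be the permutation that advances cyclically within each trace.

A pairing $\pi$ identifies the row indices of the $N$-factors along $\pi$, and their column indices along $\varsigma^{-1}\pi\varsigma$. These two matchings split the factors into loops of even length. A loop of length $2k$ is a trace of modulus at most $\|N\|_F^2\|N\|^{2k-2}$.

All loops have length two exactly when $\pi$ commutes with $\varsigma$. There are $j$ such pairings that join the two traces, and at most one that does not. Every other pairing contributes at most $\|N\|^2$. This proves (5).

Fix $\zeta_0>1$ with $\zeta_0\rho<1$, and put $h(\zeta,\lambda)=\det(I+\zeta GN(\lambda))$. For a fixed integer $l$, define
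$$A_1=\sup_{|\zeta|\le\zeta_0,\ \lambda\in\mathcal K}|h|,\qquad A_2=\sum_{j\le l}\frac{\zeta_0^j}{j}\sup_{\mathcal K}|p_j|.$$
The supremum of a holomorphic function on a compact set is at most a constant times its $L^1$ norm on a neighborhood. Lemma 4.1a) and (5) therefore give $\limsup\mathbb E(A_1+A_2)\le C$, with $C$ independent of $l$.

The Taylor series of $\log h$ at $\zeta=0$ shows that
$$h_l(\zeta,\lambda):=h(\zeta,\lambda)\exp\Big(\sum_{j\le l}(-\zeta)^jp_j(\lambda)/j\Big)=1+O(\zeta^{l+1}).$$
By the Schwarz lemma,
$$\sup_{\lambda\in\mathcal K}|h_l(1,\lambda)-1|\le\zeta_0^{-l-1}(1+A_1e^{A_2}).$$
Given $a>0$, choose $l$ so that the right side is below one whenever $A_1+A_2\le a$. On that event, $h(1,\cdot)$ has no zero in $\mathcal K$. Its complement has probability at most $C/a+o(1)$. Let $a\to\infty$. □

**Lemma 4.3.** *Let $r\to\infty$. Let $N$ be real, with $\|N\|^2\le C_1/r$ and $\|N\|_F^2\to\rho$. For a unit vector $e$, put $w(v)=e-Nv$. The equation $v=Gw(v)$ almost surely has a unique solution, which satisfies the following in probability.*

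a) *If $\rho<1$, then $\|w\|^2\to1/(1-\rho)$. Moreover, $\|\Lambda v\|^2-\|\Lambda\|_F^2\|w\|^2\to0$ for any deterministic $\Lambda$ with $\|\Lambda\|^2\le C_1/r$.*

b) *If $\rho\ge1$, then $\|w\|\to\infty$.*

*Proof.* The polynomial $\det(I+GN)$ is nonzero, which gives existence and uniqueness. Write $\tau=\|w(v)\|$, and let $\xi\in\mathbb R^r$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. For every closed set $\mathcal V$,
$$\mathbb P(\text{the solution lies in }\mathcal V)\le2\,\mathbb P\big(\exists v\in\mathcal V:\ \|v-\tau\xi\|+h^\top w(v)\le1\big).\tag{6}$$

This is the min–max inequality of Gordon (1985), as used by Thrampoulidis et al. (2015). To obtain it, index the processes $s^\top Gw+\eta\|w\|$ and $\|w\|s^\top\xi+h^\top w$ by $v$ and unit vectors $s$, where $\eta\sim N(0,1)$ is independent. Their covariances differ by
$$(\|w\|\|w'\|-w^\top w')(1-s^\top s')\ge0,$$
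with equality for $v=v'$. Subtract $s^\top v$ from both and compare $\min_v\max_s$. Restricting to $\eta\le0$ costs the factor two. Unbounded $\mathcal V$ are exhausted by compact sets.

Put $\Delta=v-\tau\xi$ and $k=N^\top h$. Since $h^\top e$ and $k^\top\xi$ are $O_P(1)$, the inequality on the right of (6) implies, uniformly in $v$,
$$\|\Delta\|\le k^\top\Delta+(1+\tau)O_P(1).\tag{7}$$

a) Here $\|k\|^2\to\rho<1$, so $\|\Delta\|=(1+\tau)O_P(1)$. We have $w=e-\tau N\xi-N\Delta$, with $\|N\xi\|^2\to\rho$ and $e^\top N\xi\to0$. Thus
$$\tau^2=1+\rho\tau^2+o_P(1)(1+\tau^2).$$
It follows that $\tau^2\to1/(1-\rho)$ and $\|\Lambda v\|^2=\tau^2\|\Lambda\|_F^2+o_P(1)$. Apply (6) to the set where one of the two claims fails by at least $\varepsilon$.

b) Take $\mathcal V=\{\tau\le\tau_0\}$ and $\varepsilon\in(0,1/2)$. For large $r$, choose $u>0$ such that $\mathcal A=I+uN^\top N$ satisfies
$$\operatorname{tr}(N\mathcal A^{-1}N^\top)=1-\varepsilon.$$
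This trace lies between $\|N\|_F^2/(1+uC_1/r)$ and $r/u$, so $cr\le u\le2r$.

Let $e_\tau=e-\tau N\xi$ and $\Delta_0=u\mathcal A^{-1}N^\top e_\tau$. Since $\tau=\|e_\tau-N\Delta\|$, completing the square gives
$$\|\Delta\|^2+u\tau^2=u\,e_\tau^\top(I+uNN^\top)^{-1}e_\tau+\|\mathcal A^{1/2}(\Delta-\Delta_0)\|^2.\tag{8}$$
We have $k^\top\mathcal A^{-1}k\to1-\varepsilon$. Also $k^\top\Delta_0=O_P(1)$ uniformly for $\tau\le\tau_0$, because $\|uN\mathcal A^{-1}N^\top\|\le1$. By (7) and Cauchy–Schwarz, with high probability
$$\|\Delta\|\le\sqrt{1-\varepsilon/2}\,\|\mathcal A^{1/2}(\Delta-\Delta_0)\|+O_P(1).$$
Hence $\|\Delta\|^2\le\|\mathcal A^{1/2}(\Delta-\Delta_0)\|^2+O_P(1)$. Insert this in (8) and divide by $u$:
$$\tau^2\ge e_\tau^\top(I+uNN^\top)^{-1}e_\tau-o_P(1)\ge\frac1{1+2C_1}+(1-\varepsilon)\tau^2-o_P(1).$$
If $\varepsilon\tau_0^2<1/(1+2C_1)$, this fails throughout $\mathcal V$ with high probability. As $\tau_0$ is arbitrary, (6) proves b). □

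### 4.2. Reduction of the Algorithm and Proof of Lemma 3.4

**Coordinates.** Write $\alpha=\alpha_x$. Factor $\Sigma^{1/2}U=QS$, where $[Q,Q_\perp]$ is orthogonal and $S$ is $d\times d$. Then
$$X=(ZQ^\top+Z_\perp Q_\perp^\top)\Sigma^{1/2}$$
with $Z$ and $Z_\perp$ independent standard Gaussian matrices.

Let $r=\min\{d,m\}$. A singular value decomposition gives $Z=\sqrt m\,OY^\top$, where $O^\top O=I_r$ and $W=Y^\top Y$ is diagonal and positive definite. The matrix $G=O^\top Z_\perp$ is standard Gaussian and independent of $Z$.

Put $\Xi=PS^\top Y$. Since $XU=ZS$, we have $x_t=x_0+\Xi q_t$, where $q_0=0$ and
$$\hat y_t=\Gamma\hat y_{t-1}+V_K\Xi q_t+\text{const},\qquad q_{t+1}=q_t-\frac{\alpha}{\sqrt m}O^\top(X\hat y_t-b).\tag{9}$$
Let $\mathcal T$ be the linear part of the map sending $s_t=(q_t,\hat y_{t-1})$ to $s_{t+1}$. Its spectral radius is $\varrho$.

*Proof of Lemma 3.4.* Part a) holds for any affine recursion, and fixed points of (9) give equilibria.

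For b), let $(\omega_1,\omega_2)$ be a left eigenvector of $\mathcal T$ whose eigenvalue $z$ has modulus $\varrho$. Then $\omega_1\ne0$, since otherwise $z$ would be an eigenvalue of $\Gamma$. Pairing $s_t$ with this eigenvector gives $\beta z^t+\beta'$.

The coefficient $\beta$ is affine in $b$, with gradient $\alpha O\omega_1/(\sqrt m(z-1))\ne0$. Given $X$, the vector $b$ has a density, so $\beta\ne0$ almost surely.

If $\|X\hat y_t-b\|=O(\varrho_1^t)$ for some $\varrho_1\in(1,\varrho)$, then (9) gives $\|s_t\|=O(\varrho_1^t)$, a contradiction. So the residual, and hence $\hat y_t$, has exponential growth rate at least $\varrho$. The reverse bound is Gelfand's formula.

In c), $\Gamma=0$ and $XV_K=ZS$. The nonzero eigenvalues of $\mathcal T$ are those of $I-\alpha Y^\top SPS^\top Y$, which lie in $(-1,1)$. □

**The characteristic matrix.** For $|z|>\|\Gamma\|$, define
$$V(z)=(I-\Gamma/z)^{-1}V_K,\qquad F(z)=Q^\top\Sigma^{1/2}V(z),\qquad F_\perp(z)=Q_\perp^\top\Sigma^{1/2}V(z).$$
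Assumption 3.3 gives $\|\Gamma\|\le1-2c_0$ for a constant $c_0>0$. The three functions are uniformly bounded and Lipschitz on $|z|\ge1-c_0$.

From now on $z=1+\alpha\lambda$. By (9), $z$ is an eigenvalue of $\mathcal T$ exactly when
$$M(\lambda)=\lambda I+O^\top XV(z)\Xi/\sqrt m$$
is singular. Splitting $X$ into its two parts gives, wherever $A$ is invertible,
$$M=(I+GN)A,\qquad A(\lambda)=\lambda I+Y^\top F(z)\Xi,\qquad N(\lambda)=\frac{F_\perp(z)\,\Xi\,A(\lambda)^{-1}}{\sqrt m}.\tag{10}$$
Both $A$ and $N$ depend on the data only through $Z$.

**The angles.** Let $F=F(1)$ and $\Theta=F_\perp(1)F^{-1}$. Since $J=S^\top F$, the matrices $S^{\pm1}$, $F^{\pm1}$ and $\Theta$ have bounded norms. Also
$$\Sigma^{1/2}VJ^{-1}U^\top\Sigma^{1/2}=(Q+Q_\perp\Theta)Q^\top.$$
So the eigenvalues of $\Theta^\top\Theta$ are $\tan^2\theta_i$, and $\|\Theta\|_F^2=d_{\rm eff}-d$.

**The Wishart part.** We use two standard facts (Bai & Silverstein, 2010). The extreme eigenvalues of $W$ converge to $(1\pm\sqrt\gamma)^2$. For real $\lambda>-(1-\sqrt\gamma)^2$, the Marchenko–Pastur law gives
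$$d^{-1}\operatorname{tr}W(\lambda I+W)^{-1}\to t(\lambda),$$
where $t(\lambda)\in(0,\gamma^{-1/2})$ solves $\lambda=1/t+\gamma t-1-\gamma$. Differentiating the limit,
$$d^{-1}\operatorname{tr}W(\lambda I+W)^{-2}\to\psi(\lambda):=\frac1{t(\lambda)^{-2}-\gamma}.$$

Define $N_0(\lambda)=\Theta Y(\lambda I+W)^{-1}/\sqrt m$. The law of $Y(\lambda I+W)^{-2}Y^\top$ is orthogonally invariant. Given $W$ in a set of high probability, its quadratic form at a fixed unit vector has mean $d^{-1}\operatorname{tr}W(\lambda I+W)^{-2}$ and variance $O(1/d)$. Summing over the eigenvectors of $\Theta^\top\Theta$, weighted by their eigenvalues, yields
$$\|N_0(\lambda)\|_F^2\to(\delta-\gamma)\psi(\lambda)=\frac{\delta-\gamma}{t(\lambda)^{-2}-\gamma}\quad\text{in probability}.\tag{11}$$
The function $t$ is decreasing, and $t=\delta^{-1/2}$ corresponds to $\lambda=\lambda_*$. So the limit in (11) is below one for $\lambda>\lambda_*$ and above one for $\lambda<\lambda_*$.

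For $\gamma\ne1$, we have $t(0)=\min\{1,1/\gamma\}$ and $\psi(0)=1/(\bar\gamma-\gamma)$.

### 4.3. Proof of Theorem 3.5

*Proof.* Let $\Lambda=YW^{-1}/\sqrt m$, so that $Z\Lambda=O$. The candidates for an equilibrium are
$$y=\bar y+VF^{-1}\Lambda v,\qquad v\in\mathbb R^r.$$
For $\gamma<1$, this holds because $\Lambda$ and $\Xi$ are invertible. For $\gamma>1$, it holds because $x_0=\bar x$ and $\Xi=F^{-1}Y$.

By definition of $\bar y$, we have $Q^\top\Sigma^{1/2}(y^\natural-\bar y)=0$. Set
$$e=\begin{pmatrix}Q_\perp^\top\Sigma^{1/2}(y^\natural-\bar y)\\ \sigma\end{pmatrix},\qquad N'=\begin{pmatrix}\Theta\Lambda\\0\end{pmatrix},\qquad Z'=[Z_\perp,\epsilon],\qquad w=e-N'v.$$
Direct substitution gives
$$2\mathcal L(\bar y)=\|e\|^2,\qquad2\mathcal L(y)=\|\Lambda v\|^2+\|w\|^2,\qquad Xy-b=Ov-Z'w.$$
The equilibrium equation $O^\top(Xy-b)=0$ becomes $v=(O^\top Z')w$. Given $Z$, the matrix $O^\top Z'$ is standard Gaussian.

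With high probability $\|\Lambda\|,\|N'\|\le C/\sqrt m$. By Section 4.2,
$$\|\Lambda\|_F^2\to\frac{\gamma}{\bar\gamma-\gamma},\qquad\|N'\|_F^2\to\rho=\frac{\delta-\gamma}{\bar\gamma-\gamma}.$$
Apply Lemma 4.3 conditionally on $Z$, after dividing by $\|e\|$. If $\delta\ge\bar\gamma$, then $\|w\|/\|e\|\to\infty$. Otherwise
$$\frac{\mathcal L(y_{\rm eq})}{\mathcal L(\bar y)}\to\Big(1+\frac{\gamma}{\bar\gamma-\gamma}\Big)\frac1{1-\rho}=\frac{\bar\gamma}{\bar\gamma-\delta}.$$

The residual at equilibrium is $-(I-OO^\top)Z'w$. Given $Z$, the matrix $(I-OO^\top)Z'$ is independent of $O^\top Z'$, and hence of $w$. So $2m\hat{\mathcal L}(y_{\rm eq})/\|w\|^2$ has the $\chi^2_{m-r}$ distribution. It vanishes for $\gamma>1$. For $\gamma<1$ we have $2\mathcal L(y_{\rm eq})/\|w\|^2\to1/(1-\gamma)$, which gives the ratio $(1-\gamma)^2$. □

### 4.4. Proof of Theorem 3.6

The next lemma produces an eigenvalue of large modulus. Its estimate is uniform in the step size.

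**Lemma 4.4.** *Fix $C_1,\varepsilon>0$, and condition on $Z$ with $\|Y\|\le C_1$. Suppose that a real $\lambda_1$ satisfies*
$$|\lambda_1|\le C_1,\qquad z_1:=1+\alpha\lambda_1\ge1-c_0,\qquad\|A(\lambda_1)^{-1}\|\le C_1,\qquad\|N(\lambda_1)\|_F^2\ge1+\varepsilon.$$
*Then $\mathbb P(\varrho<z_1\mid Z)\le Cm^{-1/4}$.*

*Proof.* Define $\varphi(z)=\log|\det M(\lambda)|-\log|\det A(\lambda)|$. By (10), it equals $\log|\det(I+GN(\lambda))|$ away from the zeros of $\det A$.

Choose a constant $\lambda_0\ge C_1+1$ so large that $A(\lambda_0)$ is invertible and $\|N(\lambda_0)\|_F^2\le1/2$. Put $z_0=1+\alpha\lambda_0$. Lemma 4.1a) gives
$$\mathbb Ee^{2\varphi(z_0)}\le2.\tag{12}$$

The functions $z^{-r}\det M$ and $z^{-r}\det A$ are holomorphic near $\{|z|\ge z_1\}\cup\{\infty\}$, and both equal $\alpha^{-r}$ at infinity. On the event $\varrho<z_1$, the first has no zero in this set. Then $\varphi$ is superharmonic there, and
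$$\varphi(z_0)\ge\int\varphi\,d\omega,\qquad d\omega=\frac{z_0^2-z_1^2}{|z_0-z_1e^{i\theta}|^2}\,\frac{d\theta}{2\pi}.\tag{13}$$
Here $\omega$ is the Poisson probability measure on $|z|=z_1$.

Consider the arc $\mathcal I=\{z_1e^{i\theta}:|\theta|\le c_1\alpha/z_1\}$, on which $|\lambda-\lambda_1|\le c_1$. For a small constant $c_1$, the Lipschitz bounds give $\|N\|_F^2\ge1+\varepsilon/2$ and $\|N\|^2\le C/m$ on $\mathcal I$. The formula for $\omega$ gives
$$\omega(\mathcal I)\ge\frac{c_1(\lambda_0-\lambda_1)}{\pi(\lambda_0-\lambda_1+c_1)^2}\ge c.$$
Since $\Psi\ge0$ everywhere, Lemma 4.1b) yields $\int\Psi(N)\,d\omega\ge2c_2m$ for a constant $c_2>0$.

The zeros of $\det A$ on the circle are finite in number. So Lemma 4.1c) and Fubini's theorem give
$$\mathbb E\int(\Psi(N)-\varphi)_+\,d\omega\le Cm^{3/4}.$$
By Markov's inequality, $\int\varphi\,d\omega\ge c_2m$ outside an event of probability $Cm^{-1/4}$. By (12), $\varphi(z_0)<c_2m$ outside an event of probability $2e^{-2c_2m}$. When both inequalities hold, (13) fails, so $\varrho\ge z_1$. □

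*Proof of Theorem 3.6.* Since $\gamma<1$, the matrix $Y$ is square, and $Y^{\pm1}$ are bounded with high probability. Hence $A(0)=Y^\top F\Xi$ has a bounded inverse, and
$$N(0)=\Theta Y^{-\top}/\sqrt m=N_0(0).$$
Both $P$ and $\alpha$ have cancelled. By (11),
$$\|N(0)\|_F^2\to\frac{\delta-\gamma}{1-\gamma}>1.$$
The Lipschitz bounds are uniform in $\alpha\le C_0$. So the hypotheses of Lemma 4.4 hold with high probability at some constant $\lambda_1=c>0$. □

### 4.5. Proof of Theorem 3.7

*Proof.* We have $\Xi=(PJ)F^{-1}Y$. Let $\lambda$ range over a fixed bounded set with $\operatorname{Re}\lambda\ge-(1-\sqrt\gamma)^2+c$. With high probability, for small $\alpha_0$,
$$A(\lambda)=\lambda I+W+O(\alpha_0),\qquad F_\perp(z)\Xi=\Theta Y+O(\alpha_0)$$
in operator norm. On that set, therefore,
$$\|A^{-1}\|\le C,\qquad\|N\|\le C/\sqrt m,\qquad\|N-N_0\|_F\le C\alpha_0.\tag{14}$$

*Lower bound.* If $\delta>\gamma$, then $\lambda_*>-(1-\sqrt\gamma)^2$. Decrease $\varepsilon$ so that $\lambda_1=\lambda_*-\varepsilon$ satisfies the same inequality. For small $\alpha_0$, (11) and (14) verify the hypotheses of Lemma 4.4.

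*Upper bound.* For $|z|\ge1-c_0$,
$$\|XV(z)\|\le\sum_{j\ge0}(1-c_0)^{-j}\|X\Gamma^jV_K\|.$$
Each $X\Gamma^jV_K$ has only $d$ columns, so the right side has mean at most $C(\sqrt m+\sqrt d)$. It is also a $C$-Lipschitz function of $(Z,Z_\perp)$. Hence it is at most $C\sqrt m$ with high probability.

By the definition of $M$, every eigenvalue with $|z|\ge1-c_0$ then has $|\lambda|\le C_2$, where $C_2$ does not depend on $\alpha_0$. Take
$$\Omega=\{\operatorname{Re}\lambda>\lambda_*+\varepsilon/4,\ |\lambda|<C_2+1\},\qquad\mathcal K=\{\operatorname{Re}\lambda\ge\lambda_*+\varepsilon/2,\ |\lambda|\le C_2\}.$$
Since $W$ is diagonal, with high probability $\|N_0(\lambda)\|_F\le\|N_0(\lambda_*+\varepsilon/4)\|_F$ throughout $\Omega$. By (11), the right side has a limit below one.

For small $\alpha_0$, (14) lets us apply Lemma 4.2 conditionally on $Z$. Thus $M$ is invertible on $\mathcal K$ with high probability. Every eigenvalue with $|z|\ge1-c_0$ then satisfies
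$$|z|\le1+\alpha\operatorname{Re}\lambda+\tfrac12\alpha^2C_2^2\le1+\alpha(\lambda_*+\varepsilon).$$
The remaining eigenvalues satisfy the same bound once $\alpha_0|\lambda_*|\le c_0$. □

### 4.6. Proofs of Corollaries 3.8–3.10

*Proof of Corollary 3.8.* Commutation gives $\Sigma^{1/2}U=(I-R^K)\Sigma^{1/2}V$. The spectrum of $I-R^K$ lies in $[1/\kappa_K,1]$. By the Kantorovich inequality, the angle between any $v$ and $(I-R^K)v$ has squared cosine at least $4\kappa_K/(1+\kappa_K)^2$. The same bound follows for each principal angle.

The bounds on $\kappa_K$ follow from $1-K/\kappa\le(1-1/\kappa)^K\le(1+K/\kappa)^{-1}$.

For equality, take $\Sigma=I_{2d}$, $H=\operatorname{diag}(LI_d,\mu I_d)$ and $B=HV$, where
$$V=\begin{pmatrix}I\\ \kappa_K^{1/2}I\end{pmatrix},\qquad\text{so that}\qquad U=\begin{pmatrix}I\\ \kappa_K^{-1/2}I\end{pmatrix}.$$
Then $J=2I$ and $d_{\rm eff}=d(1+\kappa_K)(1+1/\kappa_K)/4$. Choosing $y_0=y^\natural=H^{-1}b^{tr}$ gives $\bar y=y^\natural$ for both strategies. □

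*Proof of Corollary 3.9.* Let $E$ be a deterministic $p\times p$ matrix of bounded norm. For unit vectors $s,s'$, the Gaussian quadratic form $(Bs)^\top E(Bs')$ has mean $s^\top s'\operatorname{tr}E/p$. It deviates from this by $\varepsilon$ with probability at most $2e^{-c(\varepsilon)p}$. A union bound over two $1/4$-nets of size $9^d$, followed by Borel–Cantelli, gives
$$\|B^\top EB-(\operatorname{tr}E/p)I\|\to0\quad\text{almost surely}.$$

Thus $B^\top B$, $J$, $U^\top\Sigma U$ and $V^\top\Sigma V$ are asymptotically scalar. Their values are $1$, $\frac1p\sum\pi_if_i$, $\frac1p\sum\pi_if_i^2$ and $\frac1p\sum\pi_i$. This gives the claims on $J$ and $d_{\rm eff}$. The strict inequality for $\chi_K$ follows from the equality case of Cauchy–Schwarz.

For monotonicity, normalize $\pi$ to a probability measure on the eigenvalues. Let $\phi_K(h)$ be $1-(1-\alpha_yh)^K$ divided by its mean, so that $\chi_K=\mathbb E_\pi\phi_K^2$. With $s=1-\alpha_yh$, the ratio $\phi_{K+1}/\phi_K$ is proportional to
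$$1+\frac{s^K}{1+s+\dots+s^{K-1}},$$
which decreases in $h$. Hence $\phi_K-\phi_{K+1}$ has mean zero and changes sign at most once, from negative to positive, at some $h_0$. The sum $\phi_K+\phi_{K+1}$ is increasing, so
$$\chi_K-\chi_{K+1}=\mathbb E_\pi\big[(\phi_K-\phi_{K+1})\big(\phi_K+\phi_{K+1}-(\phi_K+\phi_{K+1})(h_0)\big)\big]\ge0.\qquad□$$

*Proof of Corollary 3.10.* Both $\nabla_2g$ and $\nabla\hat{\mathcal L}$ vanish at $(x^\natural,y^\natural)$, so it is a fixed point. The update map is $C^1$. In its Jacobian, derivatives of the estimated response are multiplied by $\nabla\hat{\mathcal L}(y^\natural)=0$. The Jacobian is therefore the linear part of (1), which does not involve the labels.

A fixed point of a $C^1$ map is unstable if its Jacobian has spectral radius above one, and attracting if that radius is below one. Theorems 3.6 and 3.7 finish the proof. □

## 5. Discussion of the Assumptions

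The exact formulas use Gaussian features, squared loss and bounded condition numbers. For non-quadratic inner problems, we prove only the local statement of Corollary 3.10. Squared loss is neither bounded nor globally Lipschitz, so the source's inequalities do not apply to this model and are not contradicted.

For $m>d$, the threshold $d_{\rm eff}$ is necessary for every admissible preconditioner, and sufficient for small normalized steps. When $PJ$ is far from a positive multiple of $I$, more samples may be needed, and we do not determine how many.

Table 1 measures each strategy against its own population equilibrium. Cold-start with small $K$ can have a poor one, so the table does not rank absolute test losses on every problem. In the example of Corollary 3.8 the two equilibria coincide, and the comparison is absolute.

Our results concern long runs. The source recommends a small $K$ on the basis of its bound at a fixed $T$. Corollaries 3.8 and 3.9 show that the dependence can be reversed at convergence. For warm-start AID, $d_{\rm eff}$ depends on $D$ and not on $K$, and it equals $d$ when $D=\infty$. A long backward pass therefore removes the extra cost at equilibrium, even with $K=1$.

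## 6. Discussion on Earlier Work

**Bilevel optimization.** Bao et al. (2021) introduced uniform stability on validation data, and Wang et al. (2024) proved lower bounds for it on constructed instances. Vicol et al. (2022) studied warm-start and cold-start equilibria, and showed that warm-start can leak validation information into an overparameterized model. Ji et al. (2022) and Zhou et al. (2026b) quantified the non-vanishing optimization error of short-loop ITD. To our knowledge, neither the exact test loss of warm-start nor a validation-size threshold for its convergence was known.

**Regression.** The case $d_{\rm eff}=d$ of Theorem 3.5 is the familiar least-squares formula (Hastie et al., 2022). For $m>d$, the equilibrium is a just-identified instrumental-variable estimator with instruments $XU$. In fixed dimension, its efficiency loss and lack of moments are classical (Sargan, 1958; Kinal, 1980). Brellmann et al. (2024) analyze a related non-symmetric estimator, regularized least-squares temporal difference learning, in a proportional regime.

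**Random matrices.** If all angles are equal and the inner lag is ignored, our matrix is a non-Hermitian Wishart matrix. Its limiting spectrum is a shifted ellipse (Vinayak & Benet, 2014; Akemann et al., 2021). In that case, $\lambda_*$ and the threshold agree with the edge and the critical correlation found there. Theorems 3.6 and 3.7 treat arbitrary angles and the coupled inner–outer recursion. Theorem 3.7 also excludes unstable outliers, which a limiting spectral law does not do.

**Techniques.** The boundary condition $\|N\|_F=1$ is known for deformed i.i.d. matrices (Ahmadian et al., 2015; Bordenave & Capitaine, 2016). Lemma 4.1 draws on Gaussian regularization (Śniady, 2002), the Hamilton–Jacobi approach of Driver et al. (2022), and the distance method of Tao & Vu (2010). Lemma 4.2 adapts the characteristic-polynomial method of Bordenave et al. (2022).
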